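# A short analysis of multi-swap local search for the k-facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric k-facility location problem asks for at most k facilities that minimize the sum of their opening costs and the cost of serving a set of clients. Samei and Solis-Oba [*RAIRO-Theor. Inf. Appl.* **49** (2015) 285–306] studied the local search algorithm that treats each solution size separately and swaps up to p facilities at a time. They showed that, with suitably scaled opening costs, its locality gap is at most $2+\frac1p+\sqrt{3+\frac2p+\frac1{p^2}}$, which tends to $2+\sqrt3$. We give a short, self-contained proof of this theorem, in which one inequality about swaps is summed in two ways. The same inequality yields their other two upper bounds. With a different scaling factor it also improves the main bound to $\max\{2+\sqrt3,\,3+\frac2p\}$, so swaps of at most three facilities already give locality gap at most $2+\sqrt3$.

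**Mathematics Subject Classification.** 68W25, 68W40.

**Keywords and phrases.** Local search, locality gap, k-facility location, approximation algorithm.

## 1. Introduction

An instance of the metric k-facility location problem consists of a finite set $F$ of facilities, a finite set $C$ of clients, an integer $k$ with $1\le k\le|F|$, and an opening cost $f_i\ge0$ for each $i\in F$. The points of $F\cup C$ lie in a metric space with distances $c_{xy}$, and several of them may share a location. Write $c(x,Y)=\min_{y\in Y}c_{xy}$. We seek a nonempty set $S$ of at most $k$ facilities minimizing

$$\mathrm{cost}(S)=f(S)+\mathrm{cost}_s(S),\qquad\text{where}\quad f(S)=\sum_{i\in S}f_i,\quad \mathrm{cost}_s(S)=\sum_{j\in C}c(j,S).$$

The two terms are the *facility cost* and the *service cost* of $S$. Zero opening costs give the k-median problem, and $k=|F|$ gives the facility location problem.

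Jain and Vazirani [7] approximated the problem within a factor of 6, and Jain *et al.* [8] within a factor of 4. Arya *et al.* [1] analysed local search for the two special cases, and showed that swapping up to $p$ facilities has locality gap $3+\frac2p$ for k-median. Devanur *et al.* [4] obtained ratio 5 for k-facility location by local search, and Gupta and Tangwongsan [5] simplified the analyses of [1, 4]. Zhang [11] reached $2+\sqrt3+\epsilon$ with insertions, deletions and multi-swaps. Samei and Solis-Oba [10] then showed that multi-swaps alone achieve this ratio.

Rounding algorithms give smaller ratios, such as the 3.25 of Charikar and Li [3]; for recent progress on the two special cases see [6, 9]. Those results do not bound the cost of a local optimum, which is our subject.

### 1.1. Contributions

We give a simpler proof of the main theorem of Samei and Solis-Oba ([10], Thm. 4.3), for every $p\ge1$ and with the same scaling factor and constant. Their proof uses two partitioning procedures and eight lemmas and corollaries. Its hardest part is the bound on the facility cost, which swaps specially built core subsets and then follows several classes of clients through further swaps to cancel unwanted terms.

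Our proof reassigns clients only once, in Lemma 3.1. We attach a nonnegative *gain* to each facility of the optimum solution. The lemma says that a swap earns the gain of each optimal facility that it opens. It pays that same gain for each optimal facility that it strands, by closing its nearest open facility without opening it. Over the single swaps of one perfect matching, each optimal facility is opened once and stranded at most once. The gains therefore cancel, and the facility cost bound follows without cores or multi-swaps. The service cost bound uses the case of the lemma in which nothing is stranded. We do not assume that the two solutions are disjoint.

Section 4 is not needed for the main theorem. There we use the same lemma to show that scaling by $1+\sqrt3$ gives locality gap at most $\max\{2+\sqrt3,3+\frac2p\}$. This is smaller than the bound of [10, 11] for every $p$, and to our knowledge it is new. We also recover the two upper bounds of [10] for unscaled costs (Thms. 3.9 and 3.10 there). We do not revisit the lower bound example of [10].

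Several ingredients are borrowed. The closest earlier argument is that of Gupta and Tangwongsan [5], which builds on [1]. From it we take the map $\pi$, the two ways of rerouting a client in cases 3 and 4 of Lemma 3.1, and the treatment of small and large blocks in Lemma 3.3. The cancellation in Lemma 3.2 is modelled on the analysis of facility location in [1, 5], which is a separate argument there and uses insertions and deletions. Cost scaling comes from Charikar and Guha [2] and is used as in [10, 11]. The swaps in Lemma 4.1 are adapted from the core swaps of [10]. Our contribution is the single inequality that replaces these separate analyses, and the weighting that gives the sharper bound.

### 1.2. Organization of the paper

Section 2 describes the algorithm. Section 3 contains the whole proof of the main theorem. Section 4 derives the further bounds, and Section 5 deals with the running time.

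## 2. The local search algorithm with multiple swaps

Fix an integer $p\ge1$ and a scaling factor $\beta\ge1$, and let

$$\mathrm{cost}_\beta(S)=\beta f(S)+\mathrm{cost}_s(S).$$

A set $T\subseteq F$ is a *neighbour* of $S$ if $|T|=|S|$ and $|S\setminus T|\le p$. A nonempty set $S$ is a *$\beta$-local optimum* if no neighbour has smaller $\mathrm{cost}_\beta$. The following is the algorithm of [10], with the scaling made explicit.

**Algorithm 1.** Local-Search$(p,\beta)$.

1. For each $i=1,\dots,k$, start from any $i$ facilities and repeatedly move to a neighbour of smaller $\mathrm{cost}_\beta$, until a $\beta$-local optimum $S_i$ is reached.
2. Return the set $S_i$ whose unscaled cost is smallest.

As in [10], solutions of equal size are compared. The *locality gap* is at most $\alpha$ if $\mathrm{cost}(S)\le\alpha\,\mathrm{cost}(S^*)$ for every $\beta$-local optimum $S$ and every $S^*\subseteq F$ with $|S^*|=|S|$. One of the sets $S_i$ has the size of a global optimum, so such an $\alpha$ also bounds the approximation ratio of the algorithm.

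## 3. The main bound for the locality gap

Let $S$ be a 1-local optimum and let $S^*\subseteq F$ satisfy $|S^*|=|S|$. Scaling enters only in Section 3.5.

### 3.1. Pairing

For $o\in S^*$ let $\pi(o)$ be a facility of $S$ closest to $o$, with $\pi(o)=o$ if $o\in S$. Call $s\in S$ a *centre* if $\pi^{-1}(s)\neq\emptyset$, and *idle* otherwise.

For each centre $b$ let $\mu(b)$ be a member of $\pi^{-1}(b)$ closest to $b$, with $\mu(b)=b$ if $b\in S^*$. These facilities are distinct, so we can extend $\mu$, in any way, to a bijection $\mu:S\to S^*$.

The *block* of a centre $b$ is the pair $(A,B)$, where $B=\pi^{-1}(b)$ and $A=\mu^{-1}(B)$. Its *size* is $|A|=|B|$. The definitions give two facts.

I. The sets $A$ partition $S$ and the sets $B$ partition $S^*$. Each $A$ consists of its centre $b$ and $|A|-1$ idle facilities.

II. Both $\pi$ and $\mu$ fix every member of $S\cap S^*$. Hence $B\cap S\subseteq\{b\}$, and $\mu(s)\in S$ only if $\mu(s)=s$.

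### 3.2. Analysing the swaps

For a client $j$, let $\sigma(j)$ and $\sigma^*(j)$ be closest facilities in $S$ and $S^*$, at distances $s_j$ and $o_j$ respectively. Put $g_j=\max\{s_j-o_j,0\}$. Define the *loss* of $X\subseteq S$ and the *gain* of $Y\subseteq S^*$ by

$$L(X)=\sum_{j:\,\sigma(j)\in X}2o_j,\qquad G(Y)=\sum_{j:\,\sigma^*(j)\in Y}g_j .$$

We omit the braces around single facilities. Both functions are nonnegative and additive, and

$$L(S)=2\,\mathrm{cost}_s(S^*),\qquad G(S^*)\ge \mathrm{cost}_s(S)-\mathrm{cost}_s(S^*).\tag{3.1}$$

In the next lemma, $R$ is the set of facilities stranded by swapping $X$ for $Y$.

**Lemma 3.1** (Swap inequality). *Let $X\subseteq S$ and $Y\subseteq S^*$ satisfy $1\le|X|=|Y|\le p$ and $Y\cap S\subseteq X$. Let $R=\pi^{-1}(X)\setminus Y$, and suppose that $c(s,Y)\le c_{so}$ for all $s\in X$ and $o\in R$. Then*

$$f(X)+G(Y)\le f(Y)+L(X)+G(R).\tag{3.2}$$

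*Proof.* Since $Y$ is disjoint from $S\setminus X$, the set $T=(S\setminus X)\cup Y$ is a neighbour of $S$. Local optimality gives

$$f(X)\le f(Y)+\sum_{j\in C}\Delta_j,\qquad\text{where }\Delta_j=c(j,T)-s_j.$$

Fix a client $j$ and put $s=\sigma(j)$ and $o=\sigma^*(j)$, so that $c_{so}\le s_j+o_j$. It suffices to show that

$$\Delta_j\le 2o_j\,[s\in X]-g_j\,[o\in Y]+g_j\,[o\in R],$$

where a bracket equals 1 if its condition holds and 0 otherwise.

1. If $s\notin X$, then $s$ stays open and $\Delta_j\le0$. If moreover $o\in Y$, then $\Delta_j\le\min\{s_j,o_j\}-s_j=-g_j$.
2. If $s\in X$ and $o\in Y$, then $\Delta_j\le o_j-s_j\le 2o_j-g_j$, because $g_j\le s_j$.
3. If $s\in X$ and $o\in R$, then $\Delta_j\le c(s,Y)\le c_{so}\le s_j+o_j\le 2o_j+g_j$.
4. If $s\in X$ and $o\notin Y\cup R$, then $\pi(o)$ stays open, so $\Delta_j\le o_j+c_{o\pi(o)}-s_j\le o_j+c_{so}-s_j\le2o_j$. ∎

The distance hypothesis is vacuous when $R=\emptyset$, in particular when $X$ is a single idle facility.

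### 3.3. Bounding the facility cost

**Lemma 3.2.** $f(S)\le f(S^*)+2\,\mathrm{cost}_s(S^*)$.

*Proof.* For every $s\in S$, Lemma 3.1 applies to $X=\{s\}$ and $Y=\{\mu(s)\}$, by fact II and the choice of $\mu$. Since $R\subseteq\pi^{-1}(s)$, it gives

$$f_s+G(\mu(s))\le f_{\mu(s)}+L(s)+G(\pi^{-1}(s)).\tag{3.3}$$

Sum over $s\in S$. On each side the gains add up to $G(S^*)$, so they cancel. What remains is $f(S)\le f(S^*)+L(S)$, which is the claim by (3.1). ∎

### 3.4. Bounding the service cost

**Lemma 3.3.** $\mathrm{cost}_s(S)\le f(S^*)+\left(3+\frac2p\right)\mathrm{cost}_s(S^*)$.

*Proof.* Let $(A,B)$ be a block of size $m$. If $m\le p$, apply Lemma 3.1 to $X=A$ and $Y=B$. Here $R=\emptyset$, so

$$f(A)+G(B)\le f(B)+L(A).\tag{3.4}$$

If $m>p$, then one of the $m-1$ idle facilities of $A$, say $z$, has $L(z)\le L(A)/(m-1)$. It follows that

$$G(o)\le f_o+\frac{L(A)}{m-1}\qquad\text{for every }o\in B.\tag{3.5}$$

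Indeed, for $o\notin S$ we apply Lemma 3.1 to $X=\{z\}$ and $Y=\{o\}$. For $o\in S$, every client with $\sigma^*(j)=o$ has $s_j\le o_j$, so $G(o)=0$.

Now use (3.4) if $m\le p$, and otherwise sum (3.5) over $B$ and use $\frac m{m-1}\le1+\frac1p$. In both cases $G(B)\le f(B)+(1+\frac1p)L(A)$. Summing over the blocks and applying (3.1) proves the lemma. ∎

### 3.5. Scaling the costs

**Theorem 3.4** (Samei and Solis-Oba). *Let $p\ge1$ and $\beta=1+\frac1p+\sqrt{3+\frac2p+\frac1{p^2}}$. Then Local-Search$(p,\beta)$ has locality gap at most*

$$2+\frac1p+\sqrt{3+\frac2p+\frac1{p^2}}.$$

*For any $\epsilon>0$, this is at most $2+\sqrt3+\epsilon$ when $p$ is large enough.*

*Proof.* A $\beta$-local optimum $S$ is a 1-local optimum for the opening costs $\beta f_i$. For these costs, Lemmas 3.2 and 3.3 give

$$f(S)\le f(S^*)+\tfrac2\beta\,\mathrm{cost}_s(S^*),\qquad \mathrm{cost}_s(S)\le\beta f(S^*)+\left(3+\tfrac2p\right)\mathrm{cost}_s(S^*).$$

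Their sum is

$$\mathrm{cost}(S)\le(1+\beta)f(S^*)+\left(3+\tfrac2p+\tfrac2\beta\right)\mathrm{cost}_s(S^*).$$

Our $\beta$ satisfies $\beta^2=(2+\frac2p)\beta+2$, so both coefficients equal $1+\beta$. ∎

## 4. Further bounds for the locality gap

We return to the setting of Sections 3.1–3.4.

### 4.1. Multi-swaps for blocks of size larger than p

If the centre of a large block is closed in a swap of $p$ facilities, then the gains of $p$ facilities survive the cancellation. The next lemma makes use of them.

**Lemma 4.1.** *For every block $(A,B)$ of size $m>p$ and every $\lambda\in[0,1]$,*

$$\lambda f(A)+G(B)\le(1+\lambda)f(B)+\left(1+\lambda+\frac{1-\lambda p}{m-1}\right)L(A).\tag{4.1}$$

*Proof.* Choose a set $X\subseteq A$ of size $p$ that contains the centre $b$. Choose a set $Y\subseteq B$ of size $p$ that contains $\mu(b)$ and, for each $s\in X\setminus\{b\}$, a member of $B$ closest to $s$. Then (3.2) holds with $R=B\setminus Y$.

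By fact II, $R$ is disjoint from $S$, since $b\in B$ implies $b=\mu(b)\in Y$. Match the $m-p$ idle facilities of $A\setminus X$ with those of $R$ in any way. Applying Lemma 3.1 to each pair and summing gives

$$f(A\setminus X)+G(R)\le f(R)+L(A\setminus X).$$

Adding (3.2) cancels $G(R)$ and leaves

$$f(A)+G(Y)\le f(B)+L(A).\tag{4.2}$$

Now add (4.2) with weight $\lambda$, inequality (3.5) with weight $1-\lambda$ for each $o\in Y$, and (3.5) with weight 1 for each $o\in R$. The left side is $\lambda f(A)+G(B)$. On the right, the opening costs total at most $(1+\lambda)f(B)$, and $L(A)$ has coefficient

$$\lambda+\frac{m-\lambda p}{m-1}=1+\lambda+\frac{1-\lambda p}{m-1}.\qquad∎$$

### 4.2. Putting it all together

**Theorem 4.2.** *Let $p\ge1$ and $\beta\ge1$. If $S$ is a $\beta$-local optimum and $|S^*|=|S|$, then*

$$\mathrm{cost}(S)\le(1+\beta)f(S^*)+\left(3+\frac2{\min\{\beta,p\}}\right)\mathrm{cost}_s(S^*).$$

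*In particular, Local-Search$(p,1+\sqrt3)$ has locality gap at most $\max\{2+\sqrt3,\,3+\frac2p\}$, which equals $2+\sqrt3$ for $p\ge3$.*

*Proof.* First let $S$ be a 1-local optimum and let $\lambda\in[0,1]$. The fraction in (4.1) is at most 0 if $\lambda p\ge1$. Otherwise it is at most $\frac1p-\lambda$, because $m-1\ge p$. So every block of size larger than $p$ satisfies

$$\lambda f(A)+G(B)\le(1+\lambda)f(B)+\left(1+\max\{\lambda,\tfrac1p\}\right)L(A),$$

and by (3.4) so does every other block. Summing and applying (3.1) gives

$$\lambda f(S)+\mathrm{cost}_s(S)\le(1+\lambda)f(S^*)+\left(3+2\max\{\lambda,\tfrac1p\}\right)\mathrm{cost}_s(S^*).$$

For a $\beta$-local optimum, use this inequality with opening costs $\beta f_i$ and $\lambda=1/\beta$. Finally, $\beta=1+\sqrt3$ gives $1+\beta=3+\frac2\beta=2+\sqrt3>3+\frac23$. ∎

**Theorem 4.3** (Samei and Solis-Oba). *Let $S$ be a 1-local optimum, let $|S^*|=|S|$, and let $q$ be the largest size of a block. If $q\le p$, then $\mathrm{cost}(S)\le3\,\mathrm{cost}(S^*)$. If $q>p$, then*

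$$\mathrm{cost}(S)\le\left(5-2\,\frac{p-1}{q-1}\right)\mathrm{cost}(S^*).$$

*Proof.* If $q\le p$, sum (3.4) over the blocks and apply (3.1). If $q>p$, then (3.4) and the case $\lambda=1$ of (4.1) show that every block satisfies

$$f(A)+G(B)\le2f(B)+\left(2-\frac{p-1}{q-1}\right)L(A).$$

Summing and applying (3.1) gives $\mathrm{cost}(S)\le2f(S^*)+\left(5-2\frac{p-1}{q-1}\right)\mathrm{cost}_s(S^*)$, and the second coefficient exceeds the first. ∎

### 4.3. Special case when the opening costs differ by a factor of at most p + 1

**Theorem 4.4** (Samei and Solis-Oba). *If $\max_{i\in F} f_i\le(p+1)\min_{i\in F} f_i$, then Local-Search$(p,1)$ has locality gap at most $3+\frac2p$.*

*Proof.* Let $(A,B)$ be a block of size larger than $p$, with centre $b$. The hypothesis gives $f_b\le f(B)$. To this add (3.3) for each idle $s\in A$, and (3.5) for $o=\mu(b)$. We obtain

$$f(A)+G(B)\le2f(B)+\left(1+\tfrac1p\right)L(A).$$

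By (3.4) the other blocks satisfy this too. Summing and applying (3.1) gives $\mathrm{cost}(S)\le2f(S^*)+(3+\frac2p)\,\mathrm{cost}_s(S^*)$. ∎

## 5. Running time

The usual stopping rule [1, 10] makes the search polynomial for fixed $p$ and $\beta$. Assume that the data are integers. Let $0<\epsilon<1$ and $\delta=\epsilon/(2k\beta)$, and accept a neighbour $T$ only if $\mathrm{cost}_\beta(T)<(1-\delta)\,\mathrm{cost}_\beta(S)$.

Every nonzero value of $\mathrm{cost}_\beta$ is at least 1. Hence each of the $k$ searches makes at most $1+\delta^{-1}\ln M$ moves, where $M\ge1$ bounds its initial scaled cost. Each move examines $O((k|F|)^p)$ neighbours.

When a search stops, (3.2) holds for the scaled opening costs with an extra term $\delta\,\mathrm{cost}_\beta(S)\le\delta\beta\,\mathrm{cost}(S)$ on the right. The proof of each theorem above adds instances of (3.2) with total weight at most $2|S|\le2k$. A bound $\alpha$ therefore becomes

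$$\mathrm{cost}(S)\le\alpha\,\mathrm{cost}(S^*)+\epsilon\,\mathrm{cost}(S),$$

and the approximation ratio is at most $\alpha/(1-\epsilon)$. In particular, Theorem 4.2 with $p=3$ gives ratio $(2+\sqrt3)/(1-\epsilon)$ in time polynomial in the input size and $1/\epsilon$.

## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* **33** (2004) 544–562.

[2] M. Charikar and S. Guha, Improved combinatorial algorithms for facility location problems. *SIAM J. Comput.* **34** (2005) 803–824.

[3] M. Charikar and S. Li, A dependent LP-rounding approach for the k-median problem, in *Proc. of ICALP* (2012) 194–205.

[4] N. Devanur, N. Garg, R. Khandekar, V. Pandit, A. Saberi and V. Vazirani, Price of anarchy, locality gap, and a network service provider game, in *Proc. of WINE* (2005) 1046–1055.

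[5] A. Gupta and K. Tangwongsan, Simpler analyses of local search algorithms for facility location. Preprint arXiv:0809.2554 (2008).

[6] M. Hajiaghayi, M. Mahdian and V. Mirrokni, Metric facility location at the approximation threshold. Preprint arXiv:2611.35229 (2026).

[7] K. Jain and V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* **48** (2001) 274–296.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM* **50** (2003) 795–824.

[9] OpenAI, The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026).

[10] N. Samei and R. Solis-Oba, Analysis of a local search algorithm for the k-facility location problem. *RAIRO-Theor. Inf. Appl.* **49** (2015) 285–306.

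[11] P. Zhang, A new approximation algorithm for the k-facility location problem. *Theoret. Comput. Sci.* **384** (2007) 126–135.
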